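\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The erosion of fairness in the Ultimatum Game with small mutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The replicator equations with diffusive mutation are studied for the offers and acceptance thresholds of the continuous Ultimatum Game. Simulations have suggested that a positive offer survives for a time inversely proportional to the mutation rate $\sigma$. We prove that a travelling front removes it much sooner. For equal mutation rates in the two roles and fixed positive $C^1$ initial densities, the offers fall to $o(1)$ in a time of exact order $\sigma^{-2/3}(\log 1/\sigma)^{-1/3}$, and they never recover. If the initial density of thresholds is nonincreasing, the average offer falls with asymptotic speed $2\sigma^{2/3}(\log 1/\sigma)^{1/3}$. More generally, when the responders mutate at a rate $\nu=o(\sqrt\sigma)$, we find the limiting trajectory, under a nondegeneracy condition on the equilibrium reached without mutation. In this range the limiting speed law is increasing in $\nu$.
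\end{abstract}

\section{Introduction}

In the Ultimatum Game every division of the money is the outcome of a Nash equilibrium. A generous offer is sustained by responders who would reject a lower one, and this costs them nothing as long as no lower offer is made. An evolutionary explanation of fairness therefore depends on how mutation moves a population along these equilibria. Gale, Binmore \& Samuelson \cite{GBS} found that noise among the responders can stabilise a positive offer, and Binmore \& Samuelson \cite{BS} developed a general theory of such drift. Seymour \cite{SE} treated a continuum of offers with an exogenous mutation term. Other approaches are the adaptive dynamics of Page \& Nowak \cite{PN} and the finite populations of Rand et al.\ \cite{RT}. Akdeniz \& van Veelen \cite{AV} attribute the results of \cite{GBS} and \cite{RT} mainly to a bias in the mutations, and argue for local mutations instead.

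A model with local, unbiased mutations was introduced by Ruijgrok \& Ruijgrok \cite{RR}, who added a diffusion term with coefficient $\sigma$ to the replicator equation. Their simulations show two stages. Selection first produces an equilibrium with a substantial offer. The solution then moves slowly to a stationary state, whose average offer appears to vanish with $\sigma$. They report a time-scale $1/\sigma$ for the second stage, and ask for a rigorous analysis and for a study of unequal mutation rates in the two roles. We know of no earlier rigorous result on this second stage. In this paper we determine it, and find that its time-scale is not $1/\sigma$. The offers are gone before the bulk of the thresholds has had time to diffuse.

In section 2 we rewrite the equations in terms of two logarithmic derivatives, to which comparison arguments can be applied. As in \cite{RR}, offers and thresholds are distributed independently. The initial densities are fixed, positive and $C^1$. In section 3 we show that without mutation the solution converges to an equilibrium with a positive offer $a_0$. This provides the starting point for the second stage.

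Section 4 contains the main result, Theorem \ref{main}. Proposers mutate at rate $\sigma$ and responders at rate $\nu=o(\sqrt\sigma)$. A small tail of low offers eliminates the most demanding responders, the proposers follow, and their tail reaches the next group of responders. The resulting front has a speed of order
\[
\big(\sigma^2\log(1/\sigma)+\sigma\nu\big)^{1/3}.
\]
We give explicit upper and lower bounds for its position, which coincide under a nondegeneracy condition. For instance, if $\nu=\sigma$ and the initial densities are uniform, the average offer in the second stage is
\[
\overline x(t)=\big(a_0-2\sigma^{2/3}(\log 1/\sigma)^{1/3}\,t\big)_++o(1).
\]

The cube root of a logarithm is familiar from the theory of fitness waves. With a linear fitness function, solutions of the replicator--mutator equation accelerate (Alfaro \& Carles \cite{AC}). Tsimring, Levine \& Kessler \cite{TLK} obtained a finite speed by imposing a cutoff $\epsilon$ that represents a finite population. Asymptotic calculations for such models lead to the speed $\sigma^{2/3}(24\log1/\epsilon)^{1/3}$; see Cohen, Kessler \& Levine \cite{CKL} and Neher \& Hallatschek \cite{NH}. The shape of our front behind its edge is taken from this theory. Here, however, the population is infinite and no cutoff is imposed. The responders generate one, and for $\nu=\sigma$ its size is $\sigma^{1/3+o(1)}$. We also use the logarithmic transformation of selection--mutation equations, as in Diekmann et al.\ \cite{DJMP}, and a two-point maximum principle in the spirit of Andrews \& Clutterbuck \cite{ACl}.

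Section 5 interprets the result and lists what remains open.

\section{From the densities to their logarithmic derivatives}

Let $H(x,t)$ be the density of offers and $V(x,t)$ the density of acceptance thresholds, both on $[0,1]$. An offer $x$ is accepted with probability $Q(x,t)=\int_0^xV\dd y$. The payoffs to the offer $x$ and to the threshold $x$ are
\[
f(x,t)=(1-x)Q(x,t)\qquad\text{and}\qquad R(x,t)=\int_x^1yH(y,t)\dd y .
\]
With $c_1=\int_0^1 fH\dd x$ and $c_2=\int_0^1 RV\dd x$, the equations are
\begin{equation}\label{HV}
H_t=\sigma H_{xx}+(f-c_1)H,\qquad V_t=\nu V_{xx}+(R-c_2)V .
\end{equation}
Each has Neumann boundary conditions if its mutation rate is positive. For $\nu=\sigma$ this is the system of \cite[section 4]{RR}. Throughout, the initial densities $H_0,V_0$ belong to $C^1[0,1]$, do not depend on $\sigma$ and $\nu$, and satisfy
\[
0<m\le H_0,V_0\le M .
\]
The payoffs are bounded, so the usual contraction argument gives a unique global solution, which is positive and classical for $t>0$.

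We introduce the abbreviations
\[
F(x,t)=\int_0^xH\dd y,\qquad K(x,t)=\int_0^xyH\dd y .
\]
Then $V=W/Z$, where
\begin{equation}\label{W}
W_t=\nu W_{xx}-KW,\qquad W(\cdot,0)=V_0,\qquad Z=\int_0^1W\dd x .
\end{equation}
Note that $W\le M$ and $Z\le1$. Our main variables are
\[
h=(\log H)_x\qquad\text{and}\qquad r=(\log Q)_x=V/Q .
\]
The function $r$ determines $Q=\exp(-\int_x^1r\dd y)$. Differentiating the equation for $\log H$ gives
\begin{equation}\label{h}
h_t=\sigma(h_{xx}+2hh_x)+f_x,\qquad f_x=Q\,\big((1-x)r-1\big).
\end{equation}
Similarly, $G=\int_0^xW\dd y$ satisfies $G_t=\nu G_{xx}-\int_0^xKW\dd y$, and $r=(\log G)_x$. After an integration by parts this gives
\begin{equation}\label{r}
r_t=\nu(r_{xx}+2rr_x)-\kappa r,\qquad \kappa(x,t)=\frac1{Q(x,t)}\int_0^xyQH\dd y .
\end{equation}
The averages $c_1,c_2$ have disappeared, and
\begin{equation}\label{kappa}
\int_0^xyQH\dd y\le\kappa\le K\le F .
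\end{equation}
For $\sigma>0$ we have $h=0$ at both endpoints, and for $\nu>0$ we have $r_x=-r^2$ at $x=1$. Below, $C$ and $k$ denote positive constants, independent of $\sigma$, $\nu$ and $t$, which may change from line to line.

\begin{lemma}\label{apriori}
Let $C_0=2M/m$. For all $\sigma,\nu,t\ge0$,
\[
r\le C_0/x,\qquad Q\ge x^{C_0},\qquad -1\le f_x\le C_0/x .
\]
If $\sigma>0$ is sufficiently small, then also
\[
-2\sqrt{(x+\sigma^{1/3})/\sigma}\le h\le \frac{C_0}{x\sqrt\sigma},\qquad h\ge-C-t .
\]
\end{lemma}

\begin{proof}
Initially $xr<C_0$, and $xr\to1$ as $x\to0$, locally uniformly in $t$. At a first interior contact of $r$ with $C_0/x$, Eq.(\ref{r}) gives $r_t\le 2\nu(C_0-C_0^2)/x^3-\kappa r<0$, which is impossible. For $\nu=0$ this also covers $x=1$. For $\nu>0$ a contact at $x=1$ is excluded by $r_x=-C_0^2<-C_0$. The bounds on $Q$ and $f_x$ follow.

For $h=C_0/(x\sqrt\sigma)$ the right-hand side of Eq.(\ref{h}) is at most $(2C_0\sqrt\sigma-2C_0^2+C_0)/x^3<0$. The first lower bound is a convex function with $2\sigma hh_x=4$, so it is a subsolution. So is $-C-t$. The initial and boundary values are ordered, and the maximum principle applies. (If $H_0$ violates the boundary condition, $h$ is bounded and is discontinuous only at the two initial corners, which does not affect the comparison.)
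\end{proof}

We record three consequences for small $\sigma>0$. On each compact subset of $(0,1)$,
\begin{equation}\label{reg}
H\ge e^{-C/\sqrt\sigma}\quad(t\ge0),\qquad |h_x|\le C/\sigma\quad(t\ge1).
\end{equation}
The first bound follows by integrating $h$ from a point where $H\ge1$. For the second, the function $u(X,t)=\sqrt\sigma\,h(\sqrt\sigma X,t)$ is bounded and solves $u_t=u_{XX}+2uu_X+\sqrt\sigma f_x$. Bounded solutions of a heat equation with bounded drift and source have bounded gradient in the interior \cite{LSU}.

Furthermore $H(x)\le e^4H(x+\sigma^{1/3})$ for $x\le\sigma^{1/3}$. Since $Q$ is increasing, Eq.(\ref{kappa}) gives
\begin{equation}\label{spread}
\min_{[y,1]}\kappa\ge k\sigma^{1/3}\int_0^yQH\dd x\qquad (y\ge2\sigma^{1/3}).
\end{equation}

The next lemma says that thresholds, once removed, do not return in a time $o(1/\nu)$.

\begin{lemma}\label{freeze}
Let $J\subset(0,1]$ be a compact interval, and let $J'$ be a compact subset of its interior relative to $(0,1]$. For $x_0\in J'$ and $t\ge t_0\ge0$,
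\[
r(x_0,t)\le \exp\Big(-\int_{t_0}^t\min_J\kappa\dd t\Big)\max_Jr(\cdot,t_0)+C\nu(t-t_0).
\]
\end{lemma}

\begin{proof}
For $\nu=0$ integrate Eq.(\ref{r}). Otherwise regard it as a linear equation on $J$, with drift $2\nu r=O(\nu)$. Add $C'(x-x_0)^2$ to the asserted bound, with $C'$ so large that the sum exceeds $r$ at the endpoints of $J$ other than $1$. For large $C$ the sum is a supersolution. At $x=1$ its derivative is nonnegative, whereas $r_x<0$.
\end{proof}

\section{The equation without mutation}

In \cite{RR} the convergence of the solution for $\sigma=\nu=0$, and the positivity of the limiting offer, are observed numerically. We need both facts.

\begin{proposition}\label{nomut}
Let $\sigma=\nu=0$. There is an $a_0\in(0,1)$ such that, as $t\to\infty$, $H\to\delta_{a_0}$ weakly and $W\to W_\infty$ locally uniformly on $[0,1]\setminus\{a_0\}$. The function $W_\infty$ is continuous and positive on $[0,a_0)$ and vanishes on $(a_0,1]$. The payoff $f$ converges uniformly to a function $\phi$ that is maximal at $a_0$.
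\end{proposition}

\begin{proof}
We have $W=V_0e^{-A}$, where $A(x,t)=\int_0^tK\dd t$ increases in both variables. We first show that $A(\eps,\infty)\le1$ for small $\eps$.

Use the new time $\lambda=\int_0^tZ^{-1}\dd t$. Then $h_\lambda=(1-x)W-G\ge-1$. On $[0,2\eps]$ we have $(\log H)_\lambda\le2M\eps$ and $A_\lambda\le2\eps F$. On this interval also $h_\lambda\ge k:=m/4$ wherever $A\le1$, if $\eps$ is small. Put
\[
Y(\lambda)=\eps+\eps(1+\eps\lambda)^{-1/2},\qquad \alpha=\frac{1+k/2}{1+k},
\]
and suppose that $A(Y(\lambda'),\lambda')\le1$ for all $\lambda'\le\lambda$. For $x\le Y(\alpha\lambda)$ it follows that
\[
\big(\log (H/H_0)\big)_x\ge k\alpha\lambda-(1-\alpha)\lambda=k\lambda/2 .
\]
Compare $H$ on $[0,Y(\lambda)]$ with its translate by $Y(\alpha\lambda)-Y(\lambda)$. With $u=\eps\lambda$ and $q(u)=u\big((1+\alpha u)^{-1/2}-(1+u)^{-1/2}\big)$, this and the bound on $(\log H)_\lambda$ give
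\[
F(Y(\lambda),\lambda)\le\min\Big\{2M\eps e^{2Mu},\ \frac Mm e^{-kq(u)/2}\Big\}.
\]
Since $Y$ decreases, $A(Y(\lambda),\lambda)$ is at most twice the integral of the right-hand side over $0<u<\infty$. As $q$ grows like $\sqrt u$, this integral tends to zero with $\eps$, by dominated convergence. For small $\eps$, therefore, $A(Y(\lambda),\lambda)$ never reaches $1$.

Let $a_0=\sup\{x:A(x,\infty)<\infty\}>0$. For $x\le b<a_0$ we have $0\le A(x,\infty)-A(x,t)\le A(b,\infty)-A(b,t)$, while $A\to\infty$ uniformly on $[b,1]$ for $b>a_0$. This proves the convergence of $W$ and $f$.

Now $H$ is proportional to $H_0e^{t(\phi+o(1))}$, so it concentrates on the set of maximisers of $\phi$. This is a compact subset of $(0,1)$. It lies in $(0,a_0]$, because $\phi=1-x$ on $[a_0,1]$. For $b<a_0$ the function $K(b,\cdot)$ is integrable and Lipschitz, so it tends to zero. Hence $H\to\delta_{a_0}$, and $a_0$ is a maximiser.
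\end{proof}

We write $Z_\infty,V_\infty,Q_\infty,r_\infty$ for the quantities that belong to $W_\infty$. On $(0,a_0)$,
\[
\phi=(1-x)Q_\infty,\qquad \phi'=Q_\infty(\beta_\infty-1),\qquad\text{where}\quad\beta_\infty=(1-x)r_\infty .
\]
If all thresholds above $x$ are removed from $V_\infty$, the offer $x$ is a best reply exactly when it belongs to
\[
E_+=\{x\in(0,a_0):\ \phi(x)\ge\phi(y)\text{ for all }y<x\}.
\]
The strict version of this set is
\[
E_-=\{x\in(0,a_0):\ \phi'(x)>0\text{ and }\phi(x)>\phi(y)\text{ for all }y<x\}.
\]
The set $E_-$ is open and contains an interval $(0,\eps)$. A point of $E_+\setminus E_-$ is either a critical point of $\phi$ or the left endpoint of a component of $E_-$. We call the equilibrium \emph{nondegenerate} if $E_+\setminus E_-$ has measure zero. This holds whenever the critical points of $\phi$ form a null set.

If $V_0$ is nonincreasing, then so is $V_\infty$, and $\phi'=(1-x)V_\infty-Q_\infty$ is strictly decreasing on $[0,a_0)$. Since $a_0$ maximises $\phi$, in that case
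\begin{equation}\label{mono}
E_-=E_+=(0,a_0).
\end{equation}

\section{The equation with mutation}

\subsection{The law of erosion}

Define
\[
N=\log\frac1\sigma+\frac\nu\sigma,\qquad v=\sigma^{2/3}N^{1/3}.
\]
From now on, limits are taken along a sequence of rates $\sigma>0$, $\nu\ge0$ such that
\begin{equation}\label{regime}
\sigma\to0,\qquad \frac{\nu}{\sqrt\sigma}\to0,\qquad \rho_\sigma:=\frac{\nu}{\sigma N}\to\rho\in[0,1].
\end{equation}
The last condition always holds along a subsequence. Equal rates give $\rho=0$.

For $\beta\ge1$ and $c>0$ put
\[
g(\beta)=\int_0^1\frac{1-u}{\beta-u}\dd u=1-(\beta-1)\log\frac\beta{\beta-1},\qquad
\gamma=\rho g(\beta),\qquad\theta=\frac{1-\rho}3,
\]
with $g(1)=1$, and
\[
I(c)=\int_{\gamma/c}^\infty\Big(\frac c2-\sqrt u\Big)_+\dd u .
\]
The function $I$ vanishes for $c^3\le4\gamma$ and then increases strictly to infinity. Let $c_*(\beta)$ be the unique solution of $I(c)=\theta$ with $c^3\ge4\gamma$. Explicitly, it solves
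\begin{equation}\label{speed}
c^3-12\gamma+16(\gamma/c)^{3/2}=8(1-\rho).
\end{equation}
It is continuous in $\beta$. In the two extreme cases,
\[
c_*=2\quad(\rho=0),\qquad c_*=(4g(\beta))^{1/3}\quad(\rho=1).
\]
Finally, define the travel times
\[
S_\pm(x)=\int_{E_\pm\cap(x,a_0)}\frac{\dd y}{c_*(\beta_\infty(y))},\qquad 0\le x\le a_0 .
\]
Since $g\ge1/(2\beta)$ and $I(c)\le c^3/24$, we have $c_*^3\ge\max\{4\gamma,24\theta\}\ge1/\beta$. Together with $\beta_\infty\le C_0/x$ this shows that
\[
0<S_-(0)\le S_+(0)<\infty .
\]

\begin{theorem}\label{main}
Let $H_0,V_0$ be fixed positive $C^1$ densities on $[0,1]$, and assume (\ref{regime}). The solution of Eq.(\ref{HV}) has the following properties.
\begin{enumerate}
\item[(i)] Let $0<x<a_0$ and $0<s_0<s<S_-(x)$. Uniformly for $s_0\le vt\le s$, the fraction of offers below $x$ tends to zero, and $V/Q\to V_\infty/Q_\infty$ locally uniformly on $(0,x]$.
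\item[(ii)] Let $0\le x\le a_0$, $s>S_+(x)$ and $x<x'<1$. Uniformly for all $t\ge s/v$, the fraction of offers above $x'$ tends to zero, and $V\to0$ uniformly on $[x',1]$.
\item[(iii)] Suppose that the equilibrium of Proposition \ref{nomut} is nondegenerate, so that $S_-=S_+=:S$. Put
\[
a(s)=\min\{x\in[0,a_0]:S(x)\le s\}.
\]
At every continuity point $s>0$ of $a$,
\[
H(\cdot,s/v)\to\delta_{a(s)}\ \text{ weakly},\qquad
V(\cdot,s/v)\to\frac{V_\infty\mathbf 1_{[0,a(s)]}}{Q_\infty(a(s))}\ \text{ in }L^1 .
\]
If $a(s)=0$, the second statement is replaced by weak convergence to $\delta_0$.
\end{enumerate}
\end{theorem}

By (i) and (ii), the lifetime of positive offers is of exact order $1/v$, even in the degenerate case. In (iii) the offer moves through $E_-$ with speed $c_*(\beta_\infty)v$ and jumps over the intervals outside $E_+$. Eq.(\ref{mono}) and parts (i) and (ii) give the following special case, which includes the uniform initial densities used in \cite{RR}.

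\begin{corollary}\label{cor}
Suppose in addition that $V_0$ is nonincreasing and that $\nu=o(\sigma\log1/\sigma)$, for example $\nu=\sigma$ or $\nu=0$. For every $s_0>0$, the average offer $\overline x=\int_0^1xH\dd x$ satisfies
\[
\sup_{t\ge s_0/v}\Big|\,\overline x(t)-\big(a_0-2\sigma^{2/3}(\log1/\sigma)^{1/3}\,t\big)_+\Big|\to0 .
\]
\end{corollary}

The rest of this section proves Theorem \ref{main}. Times such as $t_0$ and $T$ may depend on $(\sigma,\nu)$. Points such as $b$ and $y$, and parameters such as $\eps$ and $\eta$, do not. Inequalities are asserted for all sufficiently late terms of the sequence (\ref{regime}).

\subsection{The travelling front}

The width of the front and the time it needs to move by this width are
\[
\ell=\sigma^{1/3}N^{2/3},\qquad\tau=\ell/v=\sigma^{-1/3}N^{1/3}.
\]
From (\ref{regime}) we obtain
\begin{equation}\label{scales}
\ell\to0,\quad \ell\tau=N,\quad \sigma\tau^2=\ell,\quad \frac v{\sqrt\sigma}=\sqrt\ell,\quad \frac{\sigma+\nu}v\to0,\quad\frac{\log\tau}N\to\theta .
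\end{equation}
In particular, a delay of order $\sigma^{-1/2}$ is negligible on the time-scale $1/v$.

Let $\xi(t)$ move to the left with constant speed $cv$. Put $z=(x-\xi(t))/\ell$, $t'=t/\tau$ and $p=h/\tau$, and let $w$ be a constant multiple of $r$. In the variables $(z,t')$, Eqs.(\ref{h}) and (\ref{r}) read
\begin{align}
p_{t'}&=N^{-1}p_{zz}+(2p-c)p_z+f_x,\label{p}\\
w_{t'}&=\rho_\sigma w_{zz}-(c-2\rho_\sigma\ell r)w_z-\tau\kappa w.\label{w}
\end{align}
Moreover $(\log H)_z=Np$. Away from $x=0$, Lemma \ref{apriori} gives $\ell r\to0$ and
\begin{equation}\label{pbound}
|p|\le C/\sqrt\ell .
\end{equation}

The following formal calculation motivates our barriers. Suppose that $w\approx(1-x)r$ tends to $\beta>1$ ahead of the front, and that $\tau\kappa$ is zero for $z<0$ and infinite for $z>0$. The stationary solution of Eq.(\ref{w}) is then
\[
w_0(z)=\beta(1-e^{cz/\rho})\quad(z<0),\qquad w_0(z)=0\quad(z\ge0).
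\]
It crosses the value $1$ at $z_*=(\rho/c)\log(1-1/\beta)$. For $\rho=0$ the exponential is omitted and $z_*=0$. Direct integration gives
\begin{equation}\label{deficit}
\int_{z_*}^z(1-w_0)\dd z=\frac\gamma c+z\qquad(z\ge0).
\end{equation}
Without the term in $N^{-1}$, Eq.(\ref{p}) becomes $((p-c/2)^2)_z=1-w_0$. For $z\ge0$ its decreasing solution is
\begin{equation}\label{p0}
p_0(z)=\frac c2-\sqrt{\frac\gamma c+z},\qquad\text{with}\quad\int_0^\infty(p_0)_+\dd z=I(c).
\end{equation}
The fraction of offers below $z=0$ is thus about $e^{-NI(c)}$. Thresholds are removed where this fraction exceeds $1/\tau\approx e^{-N\theta}$, which suggests $I(c)=\theta$. From this calculation the proofs use only the identities (\ref{deficit}) and (\ref{p0}).

\subsection{Survival of the thresholds}

Denote the solution of section 3 by a superscript $0$. On bounded time intervals, $H\to H^0$ and $W\to W^0$ uniformly, by Duhamel's formula and Gronwall's inequality. The linear Dirichlet problem for $H_x$ then gives $h\to h^0$ locally uniformly in $(0,1)$. We fix $t_*\to\infty$, with $t_*=o(\sigma^{-1/2})$, so slowly that at time $t_*$ we still have $H/H^0\to1$ and $W/W^0\to1$ uniformly, and $h-h^0\to0$ locally uniformly.

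Let $t_*\le T=O(1/v)$. We say that $b\in(0,a_0)$ is \emph{intact until $T$} if
\[
\int_{t_*}^TK(b,t)\dd t\to0 .
\]
All smaller points are then intact as well. The Feynman--Kac formula for Eq.(\ref{W}) is
\begin{equation}\label{FK}
W(x,t)=\mathbb E\Big[W(B_{t-t_*},t_*)\exp\Big(-\int_{t_*}^tK(B_{t-u},u)\dd u\Big)\Big].
\end{equation}
Here $B$ is reflected Brownian motion with generator $\nu\partial_x^2$, started at $x$. The probability that it moves a distance $\delta$ before time $t$ is at most $2\nu t/\delta^2$. If $b$ is intact until $T$ and $b_1<b$, it follows that, uniformly for $t_*\le t\le T$,
\begin{equation}\label{frozen}
W\to W_\infty\ \text{ in }C[0,b_1],\qquad Zf\to Z_\infty\phi\ \text{ in }C^1[0,b_1].
\end{equation}
In particular $r\to r_\infty$ locally uniformly on $(0,b)$.

We first show that low offers cannot establish themselves far ahead of the front.

\begin{lemma}\label{ahead}
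Let $b$ be intact until $T$, and let $J\subset E_-\cap(0,b)$ be a compact interval.
\begin{enumerate}
\item[(a)] $H(x,t)\le2H(x',t)$ whenever $x\le x'$, $x'\in J$ and $t_*\le t\le T$.
\item[(b)] For each $\eta\in(0,1)$ there is a $k>0$ such that $h\ge k/\sqrt\sigma$ on $J$ for $\eta\sigma^{-1/2}\le t\le T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose compact intervals $J\subset J_1\subset J_2\subset E_-\cap(0,b)$, each in the interior of the next. On the set $\Omega=\{(x,x'):0\le x\le x',\ x'\in J_2\}$, compactness gives $\phi(x')-\phi(x)\ge k(x'-x)$. By Eq.(\ref{frozen}), and with a smaller $k$,
\begin{equation}\label{record}
f(x',t)-f(x,t)\ge k(x'-x)\qquad\text{on }\Omega\times[t_*,T].
\end{equation}
The same holds for $f^0$ at all large times. Since $\log H^0$ is Lipschitz at each fixed time, $H^0(x',t)\ge H^0(x,t)$ on $\Omega$ for large $t$. Hence $H(x',t_*)\ge(1-\eps_\sigma)H(x,t_*)$ on $\Omega$, with $0\le\eps_\sigma\to0$.

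Let $\chi$ solve $\chi_t=\sigma\chi_{xx}$ on $J_2$ with zero boundary values. At time $t_*$ let it be $1-\eps_\sigma$ times a fixed cutoff function, with values in $[0,1]$ and equal to $1$ near $J_1$. Since $\sigma T\to0$, we have $\chi\to1$ uniformly on $J_1\times[t_*,T]$. The function
\[
\Psi(x,x',t)=H(x',t)-\chi(x',t)H(x,t)
\]
satisfies on $\Omega$
\[
\Psi_t-\sigma(\Psi_{xx}+\Psi_{x'x'})-(f(x')-c_1)\Psi=\chi(x')H(x)\big(f(x')-f(x)\big)\ge0 .
\]
It is nonnegative at $t=t_*$, on the diagonal, and for $x'\in\partial J_2$. It satisfies a Neumann condition at $x=0$. So $\Psi\ge0$, which proves (a).

It also follows that $\int_x^{x'}h\ge-o(1)$ for $x\le x'\in J_1$. If $h(x')=-\eps/\sqrt\sigma$, then by Eq.(\ref{reg}) the integral of $h$ over a suitable interval ending at $x'$ is at most $-\eps^2/C$. Therefore $\sqrt\sigma h\ge-o(1)$ on $J_1\times[t_*,T]$.

Take a smooth $\omega:J_1\to[0,1]$ that vanishes at the endpoints and equals $1$ on $J$, and put
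\[
\underline h=\frac{\eps}{\sqrt\sigma}\Big(\min\{1,\sqrt\sigma(t-t_*)\}\,\omega(x)-\frac\eta4\Big).
\]
This lies below $h$ on the parabolic boundary of $J_1\times[t_*,T]$. Both $\underline h_t$ and $\sigma(\underline h_{xx}+2\underline h\,\underline h_x)$ are $O(\eps)$, while $f_x\ge k$ by Eq.(\ref{record}). For small $\eps$, therefore, $\underline h$ is a subsolution of Eq.(\ref{h}), and (b) follows.
\end{proof}

The next lemma covers the time between $t_*$ and the formation of the front.

\begin{lemma}\label{start}
Every $b\in E_-$ is intact until $\eta\sigma^{-1/2}$, for some $\eta>0$.
\end{lemma}

\begin{proof}
Choose $y<b<b'$ in the interior of a compact interval $J_0\subset E_-$, and fix $k\in(0,1)$ with $Z_\infty\phi'\ge2k$ on $J_0$. Since $h^0/t\to\phi'$, we have $h(\cdot,t_*)\ge kt_*$ on $J_0$. For $t_*\le t\le\eta\sigma^{-1/2}$ define
\[
Y=b'+t^{-1/2}-\sigma^{1/4}t^{1/2},\qquad\delta=\eps\big(t^{-1/2}+\sigma^{1/4}t^{1/2}\big),\qquad\zeta=\frac{x-Y}\delta .
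\]
We take first $\eps$ and then $\eta$ small. In particular $Y\ge(b+b')/2$, $Y+4\delta\in J_0$, and $Y+\delta$ decreases.

Suppose that at some time $t$ we know that $h\ge kt/4$ on $[b,Y+3\delta]$ and that $H\le2H(b)$ on $[0,b]$. Then $H(Y+2\delta)\le1/\delta$, and so
\begin{equation}\label{early}
K(Y+\delta,t)\le\frac2\delta e^{-kt\delta/4}\le\frac{2\sqrt t}\eps e^{-k\eps\sqrt t/4}<t^{-2}.
\end{equation}
This applies at $t=t_*$, by Lemma \ref{ahead}(a) with $T=t_*$. Let $T\le\eta\sigma^{-1/2}$ be maximal such that $K(Y+\delta,t)\le t^{-2}$ on $[t_*,T]$. Then $(b+b')/2$ is intact until $T$, so $H\le2H(b)$ on $[0,b]$ until $T$.

In Eq.(\ref{FK}), a path from $x\le Y(t)$ stays below $Y(t)+\delta(t)$, except with probability $2\nu t/\delta^2\le2\nu/(\eps^2\sqrt\sigma)\to0$. Since $Y+\delta$ decreases, the integral of $K$ along such a path is at most $1/t_*$. Thus $W\to W_\infty$ uniformly for $x\le Y(t)$ and $t_*\le t\le T$. Consequently $f_x\ge k$ on $[y,Y(t)]$.

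Let $\omega$ be smooth and nonincreasing, with $\omega=k/2$ on $(-\infty,-1]$, $\omega'<0$ on $[0,4]$, $\omega(3)=k/4$ and $\omega(4)=-3$. Let $\omega_0\ge0$ be smooth, with $\omega_0(y)=4$ and $\omega_0=0$ on $[b,1]$. On $y\le x\le Y+4\delta$ consider
\[
\underline h=t\big(\omega(\zeta)-\omega_0(x)\big).
\]
It lies below $h$ at $t_*$, and also on the lateral boundary, because $h\ge-C-t$. Since $-t\dot Y/\delta=1/(2\eps)$ and $|t\dot\delta/\delta|\le1/2$,
\[
\underline h_t\le\frac k2+\omega'(\zeta)\Big(\frac1{2\eps}-2\Big).
\]
For small $\eps$ this is at most $k/2$ for $\zeta\le0$, and at most $-2$ for $0\le\zeta\le4$. Furthermore
\[
\sigma|\underline h_{xx}+2\underline h\,\underline h_x|\le C\big(\sqrt\sigma/\eps^2+\eta^{3/2}/\eps\big)<k/2
\]
for small $\eta$. As $f_x\ge-1$ everywhere, $\underline h$ is a subsolution until $T$. Hence Eq.(\ref{early}) holds at $T$, and $T=\eta\sigma^{-1/2}$ by maximality.
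\end{proof}

We can now bound the speed from above.

\begin{lemma}\label{slow}
Let $[y,y']\subset E_-$ and $y<b<b'<y'$. Suppose that
\[
1<\beta<(1-y')\min_{[y,y']}r_\infty\qquad\text{and}\qquad c>c_*(\beta).
\]
If $b'$ is intact until $t_0$, then $b$ is intact until $t_0+(b'-b)/(cv)$.
\end{lemma}

\begin{proof}
By Lemma \ref{start} we may assume that $\sqrt\sigma\,t_0$ is bounded away from zero. Let $b<x_1<x_2<x_3<b'$. Since $c$ can be decreased slightly, it suffices to show for all such points that $b$ is intact until $t_1=t_0+(x_2-x_1)/(cv)$. We work on $[y,x_3]$, with
\[
\xi(t)=x_2-cv(t-t_0),\qquad w=(1-y')r .
\]
On this interval $f_x\ge Q(w-1)$ and $y^{C_0}\le Q\le1$.

\emph{The barriers.} For small $\eta>0$ put $\rho'=\rho+\eta$ and
\[
\underline w(z)=\beta(1-e^{cz/\rho'}),\qquad z\in\mathbb R .
\]
By Eq.(\ref{deficit}), with $\rho'$ in place of $\rho$, there is a smooth nondecreasing function $D$ with the following properties:
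\begin{itemize}
\item $D=\eta$ near $-\infty$, and $\sqrt D$ is linear with positive slope near $+\infty$;
\item $D'>1-\underline w_+$ wherever $\underline w\le1$;
\item $D\le\rho'g(\beta)/c+z+2\eta$ on $[0,c^2]$.
\end{itemize}
Put $\underline p=c/2-\sqrt D$. Then $\underline p''$ is bounded and $(2\underline p-c)\underline p'=D'$. By compactness and the behaviour at $\pm\infty$,
\begin{equation}\label{strict}
D'+q(\underline w_+-1)\ge k>0\qquad\text{for all }z\in\mathbb R,\ q\in[y^{C_0},1].
\end{equation}
Because $I(c)>\theta$, Eq.(\ref{p0}) allows us to fix $\eta$ such that the zero $z_m$ of $\underline p$ is positive and $\int_0^{z_m}\underline p>\theta$. Fix $z_1\in(0,z_m)$ with $I_1:=\int_0^{z_1}\underline p>\theta$.

\emph{The tail of the offers.} Suppose that at some $t\in[t_0,t_1]$ we have $p\ge\underline p$ on $[y,x_3]$ and $H\le2H(y)$ on $[0,y]$. Then $H$ increases from $y$ up to $z=z_m$, so its value at $z=z_1$ is at most $C/\ell$. Integrating $(\log H)_z=Np$ gives
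\[
H\le C\ell^{-1}\exp\big(-NI_1+N\underline p(0)z\big)\qquad(y\le x\le\xi).
\]
Now use $F(x)\le2H(y)+\int_y^xH$. At $x=y$ we have $z\le-(b-y)/\ell$, so half of the exponent in $z$ absorbs the factor $\ell^{-1}$. We obtain
\begin{equation}\label{tail}
\kappa\le K\le F\le C\exp\big(-NI_1+\tfrac12N\underline p(0)z\big)\qquad(y\le x\le\xi).
\end{equation}
By Eq.(\ref{scales}), and since $\xi\ge x_1>b$, this implies
\begin{equation}\label{tail2}
\tau\kappa\le o(1)\,e^{cz/\rho'}\quad(y\le x\le\xi),\qquad K(b,t)\le e^{-2N}<\sigma .
\end{equation}

\emph{The comparison.} At $t_0$, Lemma \ref{ahead} and Eq.(\ref{frozen}) give $p\ge k/\sqrt\ell>\underline p$ and $w>\beta>\underline w$ on $[y,x_3]$. So Eq.(\ref{tail2}) holds at $t_0$. Let $T\le t_1$ be maximal such that $K(b,t)\le\sigma$ on $[t_0,T]$. Since $\sigma/v\to0$, the point $b$ is intact until $T$. Until $T$ we therefore have $H\le2H(y)$ on $[0,y]$, and $p>\underline p$, $w>\underline w$ at $x=y$. At $x=x_3$ we have $\underline w<0$ and $\underline p\le-k/\ell$. By Eq.(\ref{pbound}), both inequalities hold there too.

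Suppose that one of the inequalities $p>\underline p$, $w>\underline w$ fails for the first time, at or before $T$. The contact occurs at an interior point, and Eq.(\ref{tail2}) holds at that time. If $p=\underline p$ there, Eqs.(\ref{p}) and (\ref{strict}) give
\[
0\ge p_{t'}\ge N^{-1}\underline p''+D'+Q(\underline w_+-1)>0 .
\]
If $w=\underline w$ there, then $z<0$, and Eq.(\ref{w}) gives
\[
0\ge w_{t'}\ge\frac{\beta c^2}{\rho'}e^{cz/\rho'}\Big(1-\frac\rho{\rho'}-o(1)\Big)>0 .
\]
Both are impossible. So Eq.(\ref{tail2}) holds at $T$, and $T=t_1$.
\end{proof}

\subsection{Extinction of the thresholds}

We say that $b\in(0,1)$ is \emph{extinct at $t_0$} if $r(\cdot,t_0)\to0$ locally uniformly on $(b,1]$. Here $t_0\ge0$ may be arbitrarily large. By Lemma \ref{freeze}, $b$ then remains extinct, uniformly, for a further time $O(1/v)$. The same lemma and Eq.(\ref{spread}) give a criterion for extinction. If $0\le t_1-t_0=O(1/v)$, then
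\begin{equation}\label{crit}
\sigma^{1/3}\int_{t_0}^{t_1}\!\!\int_0^yQH\dd x\dd t\to\infty\quad\Longrightarrow\quad y\text{ is extinct at }t_1 .
\end{equation}

We first show that the offers follow the thresholds down.

\begin{lemma}\label{behind}
Let $b$ be extinct at $t_0$, and let $b<y<1$. There are $\eps,C>0$ such that
\[
h\le-\eps(1-x)/\sqrt\sigma\quad\text{on }[y,1],\qquad\text{for }\ C\sigma^{-1/2}\le t-t_0=O(1/v).
\]
In particular, at these times the fraction of offers above any $y'>y$ tends to zero.
\end{lemma}

\begin{proof}
Fix $b'\in(b,y)$. On $[b',1]$ we have $r\to0$ and $Q\to1$, so $f_x\le-1/2$. Put
\[
u=A(y-x)_+^3-\eps(1-x)+\big(A-\sqrt\sigma(t-t_0)/4\big)_+ .
\]
By Lemma \ref{apriori} we can fix $A$, independently of $\eps\le1$, such that $u/\sqrt\sigma\ge h$ at $t=t_0$ and at $x=b'$. At $x=1$ we have $u\ge0=h$. Since $-\eps\le u\le C$ and $-C\le u_x\le\eps$, we have $uu_x\le C\eps$. For small $\eps$, therefore,
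\[
\sqrt\sigma u_{xx}+2uu_x+f_x<-\tfrac14\le u_t/\sqrt\sigma .
\]
So $u/\sqrt\sigma$ is a supersolution of Eq.(\ref{h}) on $[b',1]$.
\end{proof}

The next lemma accounts for the jumps in Theorem \ref{main}.

\begin{lemma}\label{jump}
Let $J\subset(0,1)$ be a compact interval of positive length, $0<y<1$ and $\eps>0$. There is a $C_1$ with the following property. If $\min_Jf\ge\max_{[y,1]}f+\eps$ from $t_0$ until $t_1=t_0+C_1\sigma^{-1/2}$, then $y$ is extinct at $t_1$.
\end{lemma}

\begin{proof}
Let $\chi$ be the first Dirichlet eigenfunction of $J$, with maximum $1$, and put $\mu=\int_J\chi H\dd x$. Integration by parts, and $c_1\le\max_{[y,1]}f+\int_0^yQH$, give
\[
\frac{\dot\mu}{\mu}\ge\min_Jf-c_1-C\sigma\ge\frac\eps2-\int_0^yQH\dd x .
\]
By Eq.(\ref{reg}), $e^{-C/\sqrt\sigma}\le\mu\le1$. For large $C_1$ the double integral in Eq.(\ref{crit}) is therefore at least $\sigma^{-1/2}$.
\end{proof}

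We now bound the speed from below.

\begin{lemma}\label{fast}
Let $0<y<b<b'<y'<1$, $\beta>1$ and $0<c<c_*(\beta)$. Put $t_1=t_0+(b'-b)/(cv)$. If $b'$ is extinct at $t_0$, and $(1-y)r\le\beta$ on $[y,y']\times[t_0,t_1]$, then $b$ is extinct at $t_1$.
\end{lemma}

\begin{proof}
Keep $t_1$ fixed, replace $c$ by a slightly larger number below $c_*(\beta)$, and take $b'<x_1<x_2<y'$ close to $b'$. It then suffices to prove that $b$ is extinct no later than $t_0+O(\sigma^{-1/2})+(x_2-b)/(cv)$, which precedes $t_1$. We may pass to subsequences. By Lemma \ref{behind}, from a time $t_2=t_0+O(\sigma^{-1/2})$ until $t_1$,
\begin{equation}\label{back}
p\le-k/\sqrt\ell\ \text{ on }[x_1,y'],\qquad h\le0\ \text{ on }[y',1],\qquad r\to0\ \text{ on }[x_1,1].
\end{equation}

\emph{Offers near zero.} Rejecting a very small offer costs little. We must therefore control the time during which nearly all offers are very small. Let $\chi$ be smooth and nondecreasing, zero exactly on $[0,y/2]$, convex near $y/2$, and equal to $1$ on $[y,1]$. Then $\chi''\ge-C\chi$. Put $\mu=\int_0^1\chi H\dd x$.

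On the support of $\chi$ we have $f\ge k(1-x)$, and $H$ is nonincreasing on $[y',1]$. Hence $\int\chi fH\ge4\mu_0\mu$ for a constant $\mu_0>0$. Also $c_1\le\mu+\int_0^yQH$. It follows from Eq.(\ref{HV}) that
\[
\frac{\dot\mu}\mu\ge\mu_0-\int_0^yQH\dd x\qquad\text{whenever }\mu\le2\mu_0 .
\]
Let $j:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,\mu_0]$ and to $0$ on $[2\mu_0,\infty)$. Multiply by $j(\mu)$ and integrate. For $t_2\le t_3\le t\le t_1$ this gives
\begin{equation}\label{pause}
\int_{t_3}^t\!\int_0^yQH\dd x\dd t\ge\mu_0\Theta(t)-\log_+\frac{2\mu_0}{\mu(t_3)},\qquad\Theta(t)=\int_{t_3}^tj(\mu)\dd t .
\end{equation}
Suppose that $\mu<\mu_0$ throughout $[t_2,t_2+C\sigma^{-1/2}]$, with $C$ large. Then Eq.(\ref{pause}) with $t_3=t_2$, and Eqs.(\ref{reg}) and (\ref{crit}), show that $y$ becomes extinct, and we are done. So we may fix $t_3=t_2+O(\sigma^{-1/2})$ with $\mu(t_3)\ge\mu_0$. We work on $[y,y']$ with
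\[
\xi(t)=x_2-cv(t-t_3),\qquad w=(1-y)r,
\]
until $\xi$ reaches $b$. On this interval $f_x\le Q(w-1)$.

\emph{The barriers.} For small $\eta>0$ put $\rho'=(1-\eta)\rho$. Choose a smooth nonincreasing function $\overline w$ with
\[
\overline w=\beta+\eta-\beta e^{c(z-\eta)/\rho'}\quad(z\le0),\qquad\overline w=\eta\quad(z\ge2\eta).
\]
The exponential is omitted if $\rho=0$. The function
\[
\psi=\min\big\{1-\eta-\overline w,\ (1-3\eta)(1-\eta-\overline w)\big\}
\]
is continuous and nondecreasing. As $\eta\to0$ it converges boundedly and almost everywhere to $1-w_0$. Choose $z_0\le2\eta$ with $\psi(z_0)>0$, in such a way that $z_0\to z_*$ as $\eta\to0$. Put $z_1=z_0+\eta$, and take a smooth function $D$ such that:
\begin{itemize}
\item $D=(\beta/\eta)(z-z_1)^2$ on a neighbourhood of $(-\infty,z_1]$;
\item $0<D'<\psi$ on $(z_1,c^2+1)$, and $D'=0$ on $[c^2+1,\infty)$;
\item $\int_{z_1}^{c^2}(\psi-D')\dd z\le\eta$.
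\end{itemize}
For $z\le z_0$ we have $D'\le-2\beta$ and $\psi\ge-\beta$. On $[z_0,z_1]$ we have $D'\le0<\psi$. Therefore
\begin{equation}\label{strict2}
\psi-D'\ge k>0\qquad\text{on }\mathbb R .
\end{equation}
Put $\overline p=c/2-\operatorname{sgn}(z-z_1)\sqrt D$. This function is smooth and nonincreasing, linear with negative slope near $-\infty$, and constant near $+\infty$. It satisfies $(2\overline p-c)\overline p'=D'$.

By Eq.(\ref{deficit}), $\overline p\to p_0$ uniformly on $[0,c^2]$ as $\eta\to0$. (If $z_1>0$, then $D\le9\beta\eta$ on $[0,z_1]$.) Since $p_0(c^2)<0$, the function $\overline p$ has a single zero $z_m$ for small $\eta$. The condition $c<c_*(\beta)$ implies that $p_0(0)<0$ or $I(c)<\theta$. For every sufficiently small $\eta$ we thus have
\begin{equation}\label{alt}
z_m<0,\qquad\text{or}\qquad z_m\ge0\ \text{ and }\int_0^{z_m}\overline p\dd z<\theta .
\end{equation}
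Fix such an $\eta$. Let $C_2$ bound $\rho_\sigma\overline w''-(c-2\rho_\sigma\ell r)\overline w'$ in absolute value, and put $\lambda=(C_2+1)\Theta/\tau$. We claim that
\begin{equation}\label{claim}
p<\overline p\quad\text{and}\quad w<\overline w+\lambda\qquad\text{on }[y,y'],
\end{equation}
as long as $\xi\ge b$ and $\lambda\le\eta$.

\emph{The tail of the offers.} Suppose that at such a time Eq.(\ref{claim}) holds with weak inequalities. Define $U=\exp(N\int_{z_m}^z\overline p)$ on $[y,y']$, and extend it as a constant to $[y',1]$. By Eq.(\ref{back}), $H/U$ is nonincreasing on $[y,1]$, so
\[
\int_y^\xi H\dd x\ge P\int_y^1H\dd x,\qquad\text{where}\quad P=\frac{\int_y^\xi U\dd x}{\int_y^1U\dd x}.
\]
The interval $[y',1]$ contributes at most $e^{-kN/\ell}$ to the denominator, which is negligible. By Laplace's method, $P\to1$ if $z_m<0$. Otherwise $P\ge\exp(-N\int_0^{z_m}\overline p-o(N))$. In both cases Eqs.(\ref{alt}) and (\ref{scales}) give $\tau P\to\infty$, uniformly in time. By Eq.(\ref{kappa}),
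\begin{equation}\label{kill}
\tau\kappa\ge k\tau\int_{y/2}^\xi H\dd x\ge k\,\tau P\,\mu\qquad(z\ge0).
\end{equation}
Moreover $z\ge-C$ wherever $\overline w+\eta<1$. At such points $\int_x^1r\le2\eta+o(1)$, so that $Q\ge1-3\eta$. Consequently, on all of $[y,y']$,
\begin{equation}\label{fpsi}
f_x\le Q(\overline w+\eta-1)\le-\psi .
\end{equation}

\emph{The comparison.} At $x=y$, and on $[y,x_1]$ at time $t_3$, we have $z\le-k/\ell$. There $\overline p\ge k/\ell$ and $\overline w>\beta$, so Eq.(\ref{claim}) follows from Eq.(\ref{pbound}) and the hypothesis. At $x=y'$, and on $[x_1,y']$ at time $t_3$, it follows from Eq.(\ref{back}). A first contact must therefore be interior, and Eqs.(\ref{kill}) and (\ref{fpsi}) hold at that time.

If $p=\overline p$ at the contact, Eqs.(\ref{p}) and (\ref{strict2}) give the contradiction
\[
0\le p_{t'}\le N^{-1}\overline p''+D'-\psi<0 .
\]
If $w=\overline w+\lambda$ at the contact, then $w_{t'}\ge\lambda_{t'}=(C_2+1)j(\mu)\ge0$. There are three cases.
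\begin{itemize}
\item If $z\le0$ and $\rho=0$, the contact contradicts $w\le\beta<\overline w$.
\item If $z\le0$ and $\rho>0$, Eq.(\ref{w}) gives
\[
w_{t'}\le\frac{\beta c^2}{\rho'}e^{c(z-\eta)/\rho'}\Big(1-\frac{\rho_\sigma}{\rho'}\Big)<0 .
\]
\item If $z>0$, Eq.(\ref{w}) gives $w_{t'}\le C_2-\tau\kappa\eta$. For $\mu\le\mu_0$ this contradicts $\lambda_{t'}=C_2+1$. For $\mu\ge\mu_0$ it is negative, by Eq.(\ref{kill}).
\end{itemize}
This proves Eq.(\ref{claim}).

If $\lambda$ reaches $\eta$ before $\xi$ reaches $b$, then $\Theta\ge k\tau$. Since $\sigma^{1/3}\tau=N^{1/3}\to\infty$, Eqs.(\ref{pause}) and (\ref{crit}) show that $y$ is extinct. Otherwise $w\le2\eta$ on $[b+2\eta\ell,y']$ when $\xi=b$. That time does not depend on $\eta$, and $\eta$ is arbitrarily small. So $b$ is extinct at that time.
\end{proof}

\subsection{Proof of the theorem}

\emph{Part (i).} For $0<x<a_0$, let $\underline S(x)$ be the supremum of $\liminf vT$ over all $T$ until which $x$ is intact. This is a nonincreasing function with values in $[0,\infty]$. Divide an interval $[b,b']\subset E_-$ into short pieces, and apply Lemma \ref{slow} to each. Since $\beta_\infty$ and $c_*$ are continuous,
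\[
\underline S(b)\ge\underline S(b')+\int_b^{b'}\frac{\dd y}{c_*(\beta_\infty(y))}.
\]
Exhausting the open set $E_-\cap(x,a_0)$ by finite unions of compact intervals gives $\underline S\ge S_-$.

If $0<s<S_-(x)$, there is a $b>x$ with $s<S_-(b)<S_-(x)$. This point is intact until $s/v$, and $E_-\cap(x,b)$ contains a compact interval $J$ of positive length. By Lemma \ref{ahead}(b), $H$ tends to zero at the left endpoint of $J$, uniformly for $s_0\le vt\le s$. Lemma \ref{ahead}(a) then gives $F(x,t)\to0$. The statement about $V/Q$ follows from Eq.(\ref{frozen}).

\medskip
\emph{Part (ii).} Apply Lemma \ref{freeze} from time $t_*$ on short intervals. For $t_*\le t=O(1/v)$ it gives
\begin{equation}\label{upper}
r\le r_\infty+o(1)\qquad\text{locally uniformly on }(0,1]\setminus\{a_0\}.
\end{equation}
For $0<x\le a_0$, let $\overline S(x)$ be the infimum of the $s>0$ such that $x$ is extinct at $s/v$. This function is nonincreasing, and $\overline S(a_0)=0$ by Eq.(\ref{upper}). Lemma \ref{fast} always applies with $\beta=C_0/y$. So $\overline S$ is finite and locally Lipschitz on $(0,a_0]$.

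If $x\in E_+$, then $\beta_\infty(x)\ge1$. By Eq.(\ref{upper}), Lemma \ref{fast} applies near $x$ with any $\beta>\beta_\infty(x)$. Thus $-\overline S'\le1/c_*(\beta_\infty)$ almost everywhere on $E_+$.

If $x\in(0,a_0)\setminus E_+$, there are points $y<x<b'<y'<a_0$ and a compact interval $J\subset(0,y)$ of positive length with $\max_{[y,y']}\phi<\min_J\phi$. For $x_1\in J$ and $x_2\in[y,y']$, Eq.(\ref{upper}) gives
\[
\frac{f(x_2)}{f(x_1)}=\frac{1-x_2}{1-x_1}\exp\int_{x_1}^{x_2}r\le\frac{\phi(x_2)}{\phi(x_1)}+o(1).
\]
Also $f\ge k$ on $J$, and $f$ is decreasing on $[y',1]$ once $b'$ is extinct. By Lemma \ref{jump}, $y$ is then extinct after a further time $O(\sigma^{-1/2})$. So $\overline S$ is constant near $x$. Integrating $\overline S'$ now gives $\overline S\le S_+$.

It remains to obtain uniformity for all later times. We have $f\ge k$ on $[1/4,1/2]$ and $f\le1-x$ everywhere, at all times. By Lemma \ref{jump}, some fixed $y_0<1$ is therefore extinct at every time $t_0\ge C\sigma^{-1/2}$. Start Lemma \ref{fast} at such a time, with $b'=y_0$ and $\beta=C_0/y$. It shows that each $x>0$ is extinct at every time $t\ge C(x)/v$.

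Now let $x>0$ and $S_+(x)<s'<s$. Lemma \ref{freeze} covers the range $s'\le vt\le C(x)$, so $x$ is extinct along every sequence of times $t\ge s'/v$. Since $V\le r$, this proves the statement about $V$. For $t\ge s/v$, Lemma \ref{behind} with $t_0=t-(s-s')/v$ proves the statement about the offers. The case $x=0$ follows from the case of small positive $x$.

\medskip
\emph{Part (iii).} If $x<a(s)$, then $S(x)>s$. If $a(s)<x\le a_0$, the continuity of $a$ at $s$ gives $S(x)<s$. Also $S(a_0)=0<s$. By (i) and (ii), $H\to\delta_{a(s)}$ and $r\to r_\infty\mathbf 1_{(0,a(s))}$ almost everywhere. Because $r\le C_0/x$, we may pass to the limit in $V=r\exp(-\int_x^1r)$. For $a(s)>0$ the limit is the stated probability density, and Scheff\'e's lemma gives convergence in $L^1$. For $a(s)=0$ the statement follows from (ii). \qed

\section{Conclusions}

We have described the motion of a population along the Nash equilibria of the Ultimatum Game, for local mutations with $\nu=o(\sqrt\sigma)$. The thresholds are removed from the top, while those ahead of the front keep their relative frequencies. With equal rates the offers fall to $o(1)$ in a time of order $\sigma^{-2/3}(\log1/\sigma)^{-1/3}$, a vanishing fraction of the time $1/\sigma$ reported in \cite{RR}.

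This limit is approached slowly. At $\sigma=\nu=10^{-3}$ the width $\ell$ of the front is about $0.4$. That exceeds the value $a_0\approx0.22$ computed in \cite{RR} for uniform initial densities, so no front should be expected in simulations at such rates.

The two mutation rates play different parts. As long as $\nu=o(\sigma\log1/\sigma)$, the speed through $E_-$ is asymptotically $2\sigma^{2/3}(\log1/\sigma)^{1/3}$. It depends neither on $\nu$ nor on the initial densities. For $\sigma\log(1/\sigma)\ll\nu\ll\sqrt\sigma$ it is $(4g(\beta_\infty)\sigma\nu)^{1/3}$. In general, Eq.(\ref{speed}) says that the speed $u=c_*v$ satisfies, to leading order,
\[
u^3-12\sigma\nu g+16(\sigma\nu g/u)^{3/2}=8\sigma^2\log(1/\sigma),\qquad u^3\ge4\sigma\nu g,
\]
with $g=g(\beta_\infty)$. The solution of this equation increases with $\nu$. Noise among the responders, which protects a positive offer in \cite{GBS}, here shortens its life. A local mutation does not replenish the high thresholds from a fixed distribution. It carries responders across the edge of the front, where they are eliminated, and so thins out the thresholds just below the current offer.

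Several questions remain. For a degenerate equilibrium we have only the two bounds $S_-$ and $S_+$. Theorem \ref{main} does not resolve offers that are $o(1)$, so it does not decide whether the solution finally converges to a unique stationary state. When $\nu$ is of order $\sqrt\sigma$, the front is as wide as the strategy space and a different description is needed. Finally, we have not treated initial distributions in which a player's offer and threshold are correlated.

\begin{thebibliography}{99}

\bibitem{AV} A. Akdeniz and M. van Veelen, Evolution and the ultimatum game: why do people reject unfair offers?, Tinbergen Institute Discussion Paper 2021-074/I, revised 2022.

\bibitem{AC} M. Alfaro and R. Carles, Explicit solutions for replicator-mutator equations: extinction versus acceleration, \emph{SIAM J. Appl. Math.} 74 (2014), 1919--1934.

\bibitem{ACl} B. Andrews and J. Clutterbuck, Proof of the fundamental gap conjecture, \emph{J. Amer. Math. Soc.} 24 (2011), 899--916.

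\bibitem{BS} K. Binmore and L. Samuelson, Evolutionary drift and equilibrium selection, \emph{Rev. Econ. Stud.} 66 (1999), 363--393.

\bibitem{CKL} E. Cohen, D.A. Kessler and H. Levine, Front propagation up a reaction rate gradient, \emph{Phys. Rev. E} 72 (2005), 066126.

\bibitem{DJMP} O. Diekmann, P.-E. Jabin, S. Mischler and B. Perthame, The dynamics of adaptation: an illuminating example and a Hamilton--Jacobi approach, \emph{Theor. Popul. Biol.} 67 (2005), 257--271.

\bibitem{GBS} J. Gale, K. Binmore and L. Samuelson, Learning to be imperfect: the ultimatum game, \emph{Games Econ. Behav.} 8 (1995), 56--90.

\bibitem{LSU} O.A. Ladyzhenskaya, V.A. Solonnikov and N.N. Ural'tseva, \emph{Linear and Quasi-linear Equations of Parabolic Type}, Amer. Math. Soc., 1968.

\bibitem{NH} R.A. Neher and O. Hallatschek, Genealogies of rapidly adapting populations, \emph{Proc. Natl. Acad. Sci. USA} 110 (2013), 437--442.

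\bibitem{PN} K.M. Page and M.A. Nowak, A generalized adaptive dynamics framework can describe the evolutionary Ultimatum Game, \emph{J. Theor. Biol.} 209 (2001), 173--179.

\bibitem{RT} D.G. Rand, C.E. Tarnita, H. Ohtsuki and M.A. Nowak, Evolution of fairness in the one-shot anonymous Ultimatum Game, \emph{Proc. Natl. Acad. Sci. USA} 110 (2013), 2581--2586.

\bibitem{RR} M. Ruijgrok and Th.W. Ruijgrok, Replicator dynamics with mutations for games with a continuous strategy space, arXiv:nlin/0505032 (2005).

\bibitem{SE} R.M. Seymour, Dynamics for infinite dimensional games, working paper, University College London, revised 2000.

\bibitem{TLK} L.S. Tsimring, H. Levine and D.A. Kessler, RNA virus evolution via a fitness-space model, \emph{Phys. Rev. Lett.} 76 (1996), 4440--4443.

\end{thebibliography}

\end{document}
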